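# The Price of Unobserved Harm in Causal Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal influence maximization chooses $K$ seeds among $n$ nodes to maximize the total treatment effect of a cascade. Individual effects cannot be observed, and some may be negative. We study what these two difficulties cost together. We assume that the diffusion can be simulated, and that the data come from one randomized experiment with bounded outcomes, known exposure mappings, overlap and local dependence.

Let $N$ bound the reach of $K$ seeds. Let $B$ be the total distance of the individual gains from monotone submodular functions. For live-edge diffusion without interference, $B$ is at most the total negative effect. For every $t$ dividing $K$, we give an algorithm with running time $n^{t+O(1)}$ and expected gain at least
$$(1-1/e)\,\mathrm{OPT}-4(K/t)B-O\big(\sqrt{KN\log(en/K)}\big),$$
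where the hidden constant depends on the design. The last term is minimax optimal.

When the effects are known and there is no interference, greedy selection pays for negative effects only once. We prove that when they are unobserved, the factor $K/t$ cannot be reduced by any power of $K$, assuming that a planted non-expanding set in a random bipartite graph is hard to detect. We support this assumption with an unconditional low-degree lower bound in the matching range. Under it, $K^{\varepsilon}$ harmed individuals rule out every constant approximation in polynomial time, on instances where one experiment determines almost optimal seeds.

## 1 Introduction

Influence maximization (IM) asks for a few seeds that start a large cascade [1]. A health campaign or a promotion, however, is judged by how it changes the outcomes of the people it reaches. Su, Zhang and Qiu [2] formalized this as causal influence maximization (CauIM), in which each activated node contributes its individual treatment effect (ITE). They stressed that an ITE is never observed, that it depends on the node's environment, and that it may be negative.

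Their method estimates the ITEs and then runs greedy selection. Its robustness guarantee requires relative error $O(1/K)$ on every seed set, which they derive from accurate estimates of every ITE. An experiment reveals one outcome per person, so such estimates need a model of the outcomes. Model-free policy learning avoids them, but it relies on exact optimization of an empirical objective [3, 4]. For seed selection that optimization is NP-hard.

This leaves a basic question open: *how well can an efficient algorithm choose seeds when it never sees anyone's gain?*

The answer depends on whether anyone is harmed. Consider a live-edge diffusion without interference, and let $H$ be the sum of the negative parts of the ITEs. The table shows the loss due to harm, beyond the factor $1-1/e$ and the unavoidable statistical error.

| Information | Time | Loss achieved | Conditionally impossible |
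|---|---|---|---|
| all ITEs | polynomial | $H$ | |
| one experiment | unlimited | $O(H)$ | |
| one experiment | polynomial | $O(KH)$ | $K^{1-\varepsilon}H$ |
| one experiment | $n^{O(t)}$, $t\approx K^a$, $t\mid K$ | $O(KH/t)$ | $K^{1-\varepsilon}H/t$ |

The mechanism is as follows. A few harmed people may be reached by every good seed. They cost little in total, yet they cancel the benefit of each seed taken alone. A planner who knows the ITEs can disregard them. A planner who sees one outcome per person cannot tell them from the many unaffected people whose outcomes look bad by chance.

Our contributions are as follows. **i)** We give an algorithm that learns seeds from one experiment, allows interference through known exposure mappings, and trades running time against sensitivity to harm (Theorem 4.1). Its statistical error is minimax optimal up to a constant (Theorem 4.6). **ii)** We prove that the trade-off has the right exponent, assuming hardness of a planted expansion problem (Theorem 4.4). **iii)** We prove unconditionally that low-degree tests fail on that problem in the required range (Theorem 4.5).

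## 2 Preliminary

**Notations and Basic Concepts.** The node set is $V$, with $|V|=n$. A seed set $S$ produces a random active set $A(S)$, with $A(\emptyset)=\emptyset$. We can sample $A(S)$ in polynomial time.

A diffusion is *live-edge* if $A(S)$ is the set reachable from $S$ in a random directed graph. The independent cascade (IC) model is live-edge. So is the single-attempt form of the hypergraph contact process (SICP) used in [2], in which a newly active node picks one of its hyperedges uniformly and tries to activate its members.

Node $i$ has a known neighborhood $\mathcal N_i\ni i$ and a known, efficiently computable exposure $o_i(A)$ that depends only on $A\cap\mathcal N_i$. Its potential outcomes are $Y_i(o)$. Its gain is
$$g_i(A)=Y_i(o_i(A))-Y_i(o_i(A\setminus\{i\})).\tag{1}$$
This is the ITE of $i$ in its current environment when $i$ is active, and zero otherwise. All our results also hold, with the same proofs, for the total effect $g_i(A)=Y_i(o_i(A))-Y_i(o_i(\emptyset))$ studied in [5].

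*No interference* means $\mathcal N_i=\{i\}$ and $o_i(A)=\mathbf 1[i\in A]$. In that case we write $\tau_i=Y_i(1)-Y_i(0)$ and $H=\sum_i\max(-\tau_i,0)$.

**Problem Formulation.** Define
$$\sigma_i(S)=\mathbb E\,g_i(A(S)),\qquad \sigma=\sum_i\sigma_i,\qquad \mathrm{OPT}=\max_{|S|\le K}\sigma(S).$$
Let $\rho_i(S)=\Pr[A(S)\cap\mathcal N_i\neq\emptyset]$. The *reach* $N$ is a known upper bound on $\sum_i\rho_i(S)$ over $|S|\le K$. One may always take $N=n$.

An experiment treats a random set $T\subseteq V$. The learner sees $O_i=o_i(T)$ and $Y_i(O_i)$ for each $i$. It returns a set $\hat S$ with $|\hat S|\le K$.

**Assumption 2.1 (Outcomes).** The values $Y_i(o)$ are fixed, unknown numbers in $[0,1]$. They are the same in the experiment and in the campaign.

**Assumption 2.2 (Design).** The probabilities $\pi_i(o)=\Pr[O_i=o]$ are known, and are at least $\pi>0$ on the range of $o_i$. There is a known undirected graph with closed neighborhoods $\Gamma_i$, each of size at most $\Delta$, such that $O_i$ is independent of $(O_j)_{j\notin\Gamma_i}$.

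For example, suppose treatments are independent fair coins. Without interference, $\pi=1/2$ and $\Delta=1$. If each $\mathcal N_i$ has at most $d$ nodes and each node lies in at most $d$ of these sets, we may take $\pi=2^{-d}$ and $\Delta=d^2$. No relation between the outcomes of different nodes is assumed.

To measure harm in general, put
$$B_i=\inf_f\max_{|S|\le K}|\sigma_i(S)-f(S)|,\qquad B=\sum_iB_i,$$
where $f$ ranges over monotone submodular functions with $f(\emptyset)=0$. Under a live-edge diffusion there are two simple bounds.

- Without interference, $B\le H$.
- For the total effect, $B$ is at most the number of nodes whose outcome is not a monotone submodular function of the active set.

Complementarities also count toward $B$, which can therefore be large. The learner does not need to know $B$. Finally, set
$$\ell=\ln(en/K),\qquad \mathcal R=\sqrt{\Delta KN\ell/\pi}.$$

## 3 Methodology

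### 3.1 Three Challenges

**(i) Unobserved gains.** We use the Horvitz–Thompson estimates [6]
$$\hat Y_i(o)=Y_i(O_i)\,\mathbf 1[O_i=o]/\pi_i(o).$$
Substituting them for $Y_i$ defines $\hat g_i$ and $\hat\sigma_i$. For each fixed $S$,
$$\mathbb E\hat\sigma_i(S)=\sigma_i(S),\qquad |\hat\sigma_i(S)|\le1/\pi,\qquad \mathbb E\hat\sigma_i(S)^2\le2\rho_i(S)/\pi.\tag{2}$$
For the last bound, note that $\hat g_i(A)=0$ if $A$ misses $\mathcal N_i$. Otherwise it is a difference of two nonnegative variables, each with second moment at most $1/\pi$. Jensen's inequality then gives the claim.

**(ii) Greedy amplifies noise.** Greedy selection on these estimates fails even when $B=0$. Let each of $K$ sources activate $D$ private nodes with $(Y(0),Y(1))=(0,1)$. Let all sources also activate a common set of $KD$ nodes with outcomes $(1,1)$. Take fair coins and $\ln K\ll D\ll K$.

With probability $1/2-o(1)$, the estimated effect on the common set is below $-2D$. Every source then has a negative estimated marginal gain throughout the run, so greedy never picks one. Its expected gain is at most $(1/2+o(1))\mathrm{OPT}$, although $\mathcal R=o(\mathrm{OPT})$.

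We instead learn a single distribution and draw all seeds from it. By symmetry, the variance of the estimate is divided among the draws.

**(iii) Greedy amplifies harm.** A harmed node can be charged at every greedy step. Drawing seeds in blocks of size $t$ leaves only $K/t$ steps. Theorem 4.4 shows, conditionally, that this remedy is essentially the best possible.

### 3.2 Proposed Algorithm

Let $t$ divide $K$, and put $q=K/t$. A *block* is a $t$-subset of $V$. For a distribution $p$ on blocks, let $S_k$ be the union of $k$ independent draws from $p$. For a set function $f$, define a score for each block $J$:
$$G_f(p)_J=\sum_{k=1}^q a_k\,\mathbb E f(S_{k-1}\cup J),\qquad a_k=(1-1/q)^{q-k},\tag{3}$$
with $0^0=1$.

**Algorithm 1.**

1. If $\mathcal R>N$, return $\emptyset$. Otherwise set $\eta=\frac1{8q}\sqrt{\pi\Delta K\ell/N}$, and let $p$ be uniform on blocks.
2. Draw independent clocks $U_i\sim\mathrm{Exp}(1)$. Node $i$ is *read* if $U_i\le1/\Delta$ and $U_i$ is the smallest clock in $\Gamma_i$.
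3. Process the read nodes in clock order. At time $U_i$, estimate each coordinate of $G_{\hat\sigma_i}(p)$ by the average of $n^2$ independent simulations. Call the result $\tilde G_i$. With $w_i=e^{|\Gamma_i|U_i}$, update
$$p_J\ \propto\ p_J\exp(\eta w_i\tilde G_{i,J}).$$
4. Draw $u$ uniformly from $[0,1/\Delta]$. Let $p(u)$ be the distribution in force just before time $u$. Return the union of $q$ independent draws from $p(u)$.

The clocks ensure that each observation is independent of those read before it. The weights $w_i$ correct for the nodes that are skipped.

## 4 Theoretical analysis

We first give the guarantee of Algorithm 1. We then show that its two error terms are necessary. The factor $1-1/e$ is already the polynomial-time limit for known gains, unless $\mathrm P=\mathrm{NP}$ [1, 7].

**Theorem 4.1 (Time–harm trade-off).** Under Assumptions 2.1 and 2.2, for every $t$ dividing $K$, Algorithm 1 uses $n^{t+O(1)}$ arithmetic operations and simulations, and
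$$\mathbb E\,\sigma(\hat S)\ \ge\ c_q\,\mathrm{OPT}-4\,\frac Kt\,B-20\,\mathcal R,$$
where $c_q=1-(1-1/q)^q\ge1-1/e$. The expectation is over the experiment and the algorithm.

*Proof sketch.* Low regret for the scores (3) implies the greedy ratio. The variance of a score under $p$ is $O(q)$ times a second moment of $\hat\sigma_i$, although $\hat\sigma_i$ need not be submodular. Appendix A gives the full proof.

Taking $t=1$ gives polynomial time. Taking $t=K$ gives $\mathrm{OPT}-4B-20\mathcal R$, so the amplification of harm has no statistical cause. It also disappears when the gains are known.

**Proposition 4.2 (Known gains).** Consider a live-edge diffusion without interference. If the $\tau_i$ are known, greedy selection achieves $(1-1/e)\mathrm{OPT}-H$ in polynomial time, up to an arbitrarily small inverse-polynomial simulation error.

*Proof.* Let $\sigma^+$ be the objective with weights $\max(\tau_i,0)$. It is monotone submodular, and $\sigma^+-H\le\sigma\le\sigma^+$. Apply the greedy guarantee [1, 8] to $\sigma^+$. ∎

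Our hardness result uses the following *planted expansion problem*. The input is a table $X\in[m]^{M\times D}$, whose rows are the adjacency lists of a bipartite graph.

- Under $\mathbb P_0$, all entries are independent and uniform in $[m]$.
- Under $\mathbb P_1$, a uniform set $S^*$ of $K$ rows and a uniform $r$-set $Q\subseteq[m]$ are chosen. The entries are then independent. They are uniform in $Q$ on the rows of $S^*$, and uniform in $[m]$ elsewhere.

Fix $0\le a<1$ and $0<\varepsilon<1-a$. Put $\kappa=\lceil16/\varepsilon\rceil$, and let $K\to\infty$ with
$$D=\lceil K^{\varepsilon/4}\rceil,\qquad r=\lceil K^{a+\varepsilon}\rceil,\qquad m=K^5,\qquad M=K^3m^\kappa.\tag{4}$$

**Condition 4.3 (Planted expansion hypothesis for $a,\varepsilon$).** For every randomized algorithm with running time $K^{O(K^a)}$, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by $o(1)$.

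Trying every $Q$ takes time $K^{O(r)}$. The condition says that this exponent cannot be reduced by a factor $K^\varepsilon$. For $a=0$ it asserts only that there is no polynomial-time test.

The problem is a form of the decisional unbalanced expansion problem of Applebaum, Barak and Wigderson [9]. Our parameters differ from theirs. Condition 4.3 is unproved, and Theorem 4.5 is our evidence for it.

**Theorem 4.4 (Amplification is necessary).** Assume Condition 4.3 for $a,\varepsilon$, and fix constants $\alpha,C>0$. No learner with running time $n^{O(K^a)}$ guarantees
$$\mathbb E\,\sigma(\hat S)\ \ge\ \alpha\,\mathrm{OPT}-K^{1-a-\varepsilon}H-\sqrt{KN}\,(\ln n)^C.\tag{5}$$
This holds even with no interference, binary outcomes, independent fair treatments and $K$ a power of two. The diffusion may be IC on a two-layer directed graph, or SICP on an undirected hypergraph, with transmission probability one.

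*Proof sketch.* Give the symbols of the table random signs, and resample each positive entry among the positive symbols. Ordinary rows stay uniform. Planted rows now spread over many positive symbols and share a few negative ones. The result is statistically close to a real experiment in which at most $r$ people are harmed. Appendix B gives the full proof.

To compare the two theorems, let $t$ be the largest power of two not exceeding $K^a$. Theorem 4.1 then achieves coefficient $8K^{1-a}$ in time $n^{O(K^a)}$. If Condition 4.3 holds for all small $\varepsilon$, the exponent $1-a$ is exact.

For $a=0$, the hard instances have at most $\lceil K^\varepsilon\rceil$ harmed nodes and $\mathrm{OPT}\ge K^{1+\varepsilon/4}/4$. With unlimited time, Algorithm 1 obtains $(1-o(1))\mathrm{OPT}$ on them. No polynomial-time learner guarantees a constant fraction.

Call a function of $X$ a *$d$-row statistic* if it is a sum of arbitrary real functions, each depending on at most $d$ rows. Every polynomial of degree at most $d$ in the indicators $\mathbf 1[X_{sj}=v]$ is of this form.

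**Theorem 4.5 (Low-degree lower bound).** Take the parameters (4) and $d=\lfloor K^{a+\varepsilon/4}\rfloor$. Every $d$-row statistic $f$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|\le O(K^{-1/2})\Big(\sqrt{\operatorname{Var}_0f}+\sqrt{\operatorname{Var}_1f}\Big).$$

This is the standard low-degree criterion for hardness of detection [10, 11]. The degree $d$ exceeds the exponent $K^a$ in Condition 4.3 by a power of $K$. The proof is in Appendix C.

**Theorem 4.6 (The statistical term is optimal).** For every $\alpha\in(0,1]$ there are $c,C>0$ with the following property. Suppose $\pi\le1/2$ and $C\Delta K\ell/\pi\le N\le n/C$. Then there are an IC network without interference and a design with these parameters such that every learner has
$$\alpha\,\mathrm{OPT}-\mathbb E\,\sigma(\hat S)\ge c\,\mathcal R$$
for some binary potential outcomes with $H=B=0$.

This bound needs no computational assumption. Thus, when $B=0$, polynomial time attains the minimax rate of $(1-1/e)$-regret. The proof is in Appendix D.

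## 5 Related work

**Influence maximization with causal gains.** The problem is due to Su, Zhang and Qiu [2]. Cao et al. [5] learn shape-constrained exposure responses from replicated cascades. Their bound transfers to the selected seeds if the optimizer has an approximation guarantee, and they use greedy as a heuristic for signed responses. Theorem 4.1 covers estimation and optimization together, from one observation per node.

**Submodular maximization with errors.** Horel and Singer [12] study adversarial errors in a value oracle, including greedy's tolerance of order $1/K$. Their lower bounds concern oracle queries. In Theorem 4.4 the network is explicit, and the instances become easy once the gains are revealed. Spaeh et al. [13] maximize a submodular influence function from independent, unbiased, non-submodular samples. Their general sample bound grows as $K^2$. Streeter and Golovin [14] run one experts algorithm per greedy step. Harvey, Liaw and Soma [15] obtain online regret with the dependence $\sqrt{K\log(n/K)}$ when every observed payoff is submodular.

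**Treatment effect estimation and policy learning.** Kitagawa and Tetenov [3] prove minimax rates for empirical welfare maximization. Viviano [4] treats network interference and optimizes by mixed-integer programming. The square-root rate is what this literature would predict. Our results concern when it can be reached efficiently.

**Techniques.** The weights in (3) adapt the non-oblivious potentials of Filmus and Ward [16] and of Zhang et al. [17]. Greedy selection in blocks goes back to [8]. Comparing the unread sample with the whole population follows Shamir [18]. Planted dense subhypergraphs of constant arity are studied in [11, 19], and we follow [11] in conditioning the planted distribution before the low-degree calculation.

## 6 Conclusion and Discussion

If every individual gain is monotone submodular in the seeds, unobservability costs only the minimax statistical error. A small amount of harm changes this. In time $n^{O(t)}$ it is charged about $K/t$ times, and under Condition 4.3 that exponent cannot be improved.

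**Discussion on the assumptions.** We assume a known diffusion, known exposure mappings and a known design. Theorem 4.1 holds in expectation, and $1/\pi$ can be exponential in the neighborhood size. The computational lower bound is conditional, and Theorem 4.5 does not prove its hypothesis.

**Future Directions.** Our hard instances have $N\ll K^2$. We do not know whether the amplification persists when each seed reaches far more than $K$ people and $\mathrm{OPT}=\Omega(N)$. It would also be useful to derive Condition 4.3 from a more established assumption.

## A The proof of Theorem 4.1

There are at most $n^t$ blocks and $n$ updates, which gives the running time. Since $|\sigma_i|\le\rho_i$, we have $\mathrm{OPT}\le N$. This settles the case $\mathcal R>N$. From now on $\Delta K\ell/\pi\le N$.

Let $S^\circ$ be optimal, and extend it to a set $S^*$ of size $K$. Let $p^*$ be uniform on the blocks inside $S^*$. Its relative entropy with respect to the uniform distribution is
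$$\ln\left[\binom nt\Big/\binom Kt\right]\le t\ell.$$
Write $F_f(p)=\mathbb Ef(S_q)$.

**Claim 1.** For all $i$ and $p$,
$$\langle G_{\sigma_i}(p),p^*-p\rangle\ge c_q\sigma_i(S^\circ)-F_{\sigma_i}(p)-4qB_i.$$

*Proof.* Let $f$ be monotone submodular with $f(\emptyset)=0$. Partition $S^*$ uniformly at random into $q$ blocks. The marginal gains of these blocks over any set $S$ sum to at least $f(S^\circ)-f(S)$. Each block has law $p^*$, so
$$\mathbb E_{J\sim p^*}f(S\cup J)\ge(1-1/q)f(S)+f(S^\circ)/q.$$
Put $f_k=\mathbb Ef(S_k)$. Then $\langle G_f(p),p\rangle=\sum_ka_kf_k$, and
$$\langle G_f(p),p^*-p\rangle\ge\sum_{k=1}^qa_k\Big[(1-1/q)f_{k-1}-f_k+\frac{f(S^\circ)}q\Big]=c_qf(S^\circ)-f_q.$$
The sum telescopes because $a_k(1-1/q)=a_{k-1}$ and $f_0=0$.

Suppose $|f-\sigma_i|\le\delta$ on sets of size at most $K$. Replacing $f$ by $\sigma_i$ changes the left side by at most $2q\delta$ and the right side by at most $2\delta$. Let $\delta\downarrow B_i$. ∎

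**Claim 2.** Fix $p$, and compute every $\tilde G_i$ at this $p$. Then
$$\sum_i\mathbb E\operatorname{Var}_{J\sim p}(\tilde G_{i,J})\le9qN/\pi.$$

*Proof.* Let $f$ be any set function. The variable $f(S_k)$ is a symmetric function of $k$ independent blocks. Its centered conditional expectations given the individual blocks are projections onto mutually orthogonal subspaces, and they have equal norms. Bessel's inequality gives
$$\operatorname{Var}_{J\sim p}\big(\mathbb Ef(S_{k-1}\cup J)\big)\le\mathbb Ef(S_k)^2/k.$$
We have $a_k\le1$ and $\sum_{k\le q}k^{-1/2}\le2\sqrt q$. The Minkowski and Cauchy–Schwarz inequalities therefore give
$$\operatorname{Var}_p(G_f(p))\le2\sqrt q\sum_{k=1}^qk^{-1/2}\,\mathbb Ef(S_k)^2.$$
Take $f=\hat\sigma_i$, average over the experiment and sum over $i$. By (2), the total is at most $8qN/\pi$.

One simulation of a coordinate is unbiased and has absolute value at most $q/\pi$. Averaging $n^2$ simulations thus adds at most $n\cdot q^2/(\pi^2n^2)$ to the total. This is at most $qN/\pi$, since $q\le n$ and $1/\pi\le N$. ∎

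**The regret bound.** Consider an update from $p$ to $p'$ with vector $v=w_i\tilde G_i$. Since $w_i\le e$,
$$\eta\,|v_J-\langle v,p\rangle|\le2e\eta q/\pi\le1.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)\le-\eta\langle v,p^*-p\rangle+\eta^2\operatorname{Var}_p(v).$$
Summing over the updates yields
$$\sum_{i\text{ read}}w_i\langle\tilde G_i,p^*-p(U_i)\rangle\le\frac{t\ell}\eta+e\eta\sum_{i\text{ read}}w_i\operatorname{Var}_{p(U_i)}(\tilde G_i).\tag{6}$$

**Removing the dependence.** For $u\le1/\Delta$, define
$$W_i(u)=e^{|\Gamma_i|u}\,\mathbf 1[U_j\ge u\text{ for all }j\in\Gamma_i].$$
Then $0\le W_i\le e$, $\mathbb EW_i=1$ and $\operatorname{Var}W_i\le2$.

Let $\omega_i$ be the simulation randomness of node $i$. For a bounded function $\phi(p,O_i,\omega_i)$, let $\bar\phi(p)$ be its expectation at fixed $p$. We claim that
$$\mathbb E\big[\mathbf 1[i\text{ read}]\,w_i\,\phi(p(U_i),O_i,\omega_i)\big]=\int_0^{1/\Delta}\mathbb E\big[W_i(u)\,\bar\phi(p(u))\big]\,du.\tag{7}$$

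To see this, condition on the clocks, with $U_i=u$ and $i$ read. No node of $\Gamma_i$ was read earlier. Hence $p(u)$ is a function of $(O_j,\omega_j)_{j\notin\Gamma_i}$, and it is independent of $(O_i,\omega_i)$. This replaces $\phi$ by $\bar\phi$. Next, $p(u)$ is the same for all values $U_i\ge u$. The density of $U_i$ at $u$ equals $\Pr[U_i\ge u]$. Integrating over $u$ proves (7).

Now let $u$ be the uniform time of Step 4, and write $p=p(u)$ and $W_i=W_i(u)$. Take expectations in (6), apply (7) to both sides, and multiply by $\Delta$. By Claim 2 and $W_i\le e$,
$$\mathbb E\sum_iW_i\langle G_{\sigma_i}(p),p^*-p\rangle\le\frac{\Delta t\ell}\eta+\frac{9e^2\eta qN}\pi=\Big(8+\frac{9e^2}8\Big)\mathcal R\le17\mathcal R.$$
Claim 1 and $\mathbb EW_i=1$ now give
$$\mathbb E\sum_iW_iF_{\sigma_i}(p)\ge c_q\mathrm{OPT}-4qB-17\mathcal R.\tag{8}$$

**Removing the weights.** Put $Z_S=\sum_i(W_i-1)\sigma_i(S)$. The left side of (8) is at most
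$$\mathbb E\sigma(\hat S)+\mathbb E\max_{|S|\le K}Z_S.$$

We use Finner's inequality [20]. It states that if $\xi_i\ge0$ are functions of independent variables, and each variable enters at most $\Delta$ of them, then $\mathbb E\prod_i\xi_i\le\prod_i(\mathbb E\xi_i^\Delta)^{1/\Delta}$.

Fix $u$ and put $\theta=\frac12\sqrt{K\ell/(\Delta N)}$, so that $\theta\Delta\le1/2$. Each clock enters at most $\Delta$ of the $W_i$. Since $|\sigma_i(S)|\le1$ and $\sum_i\sigma_i(S)^2\le N$,
$$\mathbb Ee^{\theta Z_S}\le\prod_i\big(1+2\theta^2\Delta^2\sigma_i(S)^2\big)^{1/\Delta}\le e^{2\theta^2\Delta N}.$$
There are at most $e^{K\ell}$ feasible sets. Therefore
$$\mathbb E\max_{|S|\le K}Z_S\le K\ell/\theta+2\theta\Delta N=3\sqrt{\Delta KN\ell}\le3\mathcal R.$$
Together with (8), this proves the theorem. ∎

## B The proof of Theorem 4.4

Suppose a learner satisfies (5). We build a test that contradicts Condition 4.3. Let $K\to\infty$ through powers of two.

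**The network of a table.** Given a table $X'\in[m]^{M\times D}$, create one *source* for each row and one *individual* for each symbol. Let $\mathrm{Out}(S)$ be the set of individuals that appear in the rows of the sources in $S$. Only individuals will have nonzero outcomes.

For IC, join each source to the individuals in its row by arcs of probability one.

For SICP, make each source and its row a hyperedge. Give every individual $\Lambda=MD(M+2m+K)$ further hyperedges, each joining it to a new pendant node. Fix all hyperedge choices in advance. The probability that some individual chooses a row hyperedge is at most $MD/\Lambda$. In every case, at most $M+2m+K$ nodes become active. Outside the exceptional event, each seed activates at most $2D+1$ nodes, and at most $K$ individuals outside $\mathrm{Out}(S)$ become active.

In both models $n=K^{O(1)}$, and we may take $N=4KD$. For $|S|\le K$,
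$$\Big|\sigma(S)-\sum_{i\in\mathrm{Out}(S)}\tau_i\Big|\le K+1,\qquad \sigma(S)\le2KD.\tag{9}$$

**The test.** On input $X$, do the following.

1. Draw $z\in\{-1,1\}^m$ uniformly, and let $Z^+=\{i:z_i=1\}$.
2. Replace every entry of $X$ that lies in $Z^+$ by an independent uniform element of $Z^+$. Call the result $X'$, and build its network.
3. Draw independent fair treatment indicators $T_i$. For an individual $i$, report outcome $T_i$ if $z_i=1$, and $1-T_i$ if $z_i=-1$.
4. Run the learner. Accept if $\sum_{i\in\mathrm{Out}(\hat S)}z_i\ge\alpha KD/20$.

The running time is $K^{O(K^a)}$. Conditionally on $z$, Step 2 maps a uniform entry to a uniform entry. Hence every unplanted row of $X'$ is uniform, and is independent of $z$ and of the other rows.

We need one concentration bound. Fix $X'$ and a set $F\subseteq[m]$, and suppose the signs outside $F$ are independent and uniform. There are at most $(M+1)^K$ sets $\mathrm{Out}(S)$, each of size at most $KD$. By Hoeffding's inequality and a union bound, with probability at least $1-2(M+1)^{-K}$,
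$$\max_{|S|\le K}\Big|\sum_{i\in\mathrm{Out}(S)\setminus F}z_i\Big|\le2K\sqrt{D\ln(M+1)}=o(KD).\tag{10}$$

**The null case.** Under $\mathbb P_0$, the table $X'$ is independent of $z$. By (10) with $F=\emptyset$, the test accepts with probability $o(1)$.

**The planted case.** Put $L=KD$. Draw in advance a replacement for each planted entry, and call this vector $v\in[m]^L$. The pair $(z,v)$ is independent of $(S^*,Q,X)$. We compare two laws for it.

- *Actual law.* The vector $z$ is uniform. Given $z$, the $v_j$ are independent and uniform in $Z^+$.
- *Ideal law.* The $v_j$ are independent and uniform in $[m]$. Given $v$, we set $z=1$ on $\{v_1,\dots,v_L\}$ and draw the other signs independently and uniformly.

We ignore the event $Z^+=\emptyset$, which has probability $2^{-m}$. Consider a pair in which the $v_j$ are distinct elements of $Z^+$. Its actual probability is $2^{-m}|Z^+|^{-L}$, and its ideal probability is $m^{-L}2^{L-m}$. The ratio of ideal to actual is $(2|Z^+|/m)^L$.

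We have $L=o(\sqrt m)$. So under the actual law, the $v_j$ are distinct with probability $1-o(1)$, and the ratio tends to one in probability. The two laws are therefore at total variation distance $o(1)$. From now on we use the ideal law, keeping the unplanted rows of $X'$ uniform and independent.

Let $F=Q\cup\{v_1,\dots,v_L\}$. The planted rows of $X'$ are determined by $X$, $v$ and the signs on $Q$. Consequently, given $(X',F,z_F)$, the signs outside $F$ are independent and uniform. Define potential outcomes by
$$(Y_i(0),Y_i(1))=\begin{cases}(0,1)&i\in F,\ z_i=1,\\(1,0)&i\in F,\ z_i=-1,\\(b_i,b_i)&i\notin F,\end{cases}$$
where the $b_i$ are independent fair bits.

Run a real fair-coin experiment on this random instance. Assign sign $+1$ to an individual when its outcome equals its treatment indicator, and $-1$ otherwise. On $F$ this reproduces $z_F$. Outside $F$ it gives uniform signs, independent of one another, of the treatments and of $(X',F,z_F)$. Thus the learner's input in our test has exactly the law of a real experiment on this instance, and its guarantee applies.

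Only members of $Q$ can be harmed, so $H\le r\le K$. Each of the following holds with probability $1-o(1)$.

- At least $0.4r$ members of $Q$ have positive sign.
- At least $KD/3$ planted entries are replaced.
- All the $v_j$ are distinct.

On these events, (9) gives
$$\mathrm{OPT}\ge\sigma(S^*)\ge KD/3-r-K-1\ge KD/4.$$

Moreover, $K^{1-a-\varepsilon}H\le2K$ and $\sqrt{KN}(\ln n)^C=o(KD)$. On every instance with $\mathrm{OPT}\ge KD/4$, the guarantee (5) therefore gives $\mathbb E\sigma(\hat S)\ge\alpha KD/5$ for large $K$. Since $\sigma\le2KD$,
$$\Pr[\sigma(\hat S)\ge\alpha KD/10]\ge\alpha/20.$$

Finally, $\tau_i=z_i$ on $F$ and $\tau_i=0$ elsewhere. By (9) and (10), with probability $1-o(1)$ the test statistic is at least $\sigma(\hat S)-o(KD)$. The test thus accepts with probability at least $\alpha/20-o(1)$ under $\mathbb P_1$. This contradicts Condition 4.3. ∎

## C The proof of Theorem 4.5

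Generate $\mathbb P_1$ from three independent objects: a uniform pattern $\Xi\in[r]^{K\times D}$, a uniform injection $[K]\to[M]$ that places its rows, and a uniform injection $[r]\to[m]$ that renames its symbols. Fill the remaining rows uniformly.

**Small parts of the pattern expand.** Let $\mathcal G$ be the event that, for every $j\le d$, any $j$ rows of $\Xi$ contain at least $j(D-\kappa)$ distinct symbols.

Reveal the entries of $j$ given rows one at a time. Each repeats an earlier symbol with conditional probability at most $dD/r$. For large $K$,
$$dD^2/r\le4K^{-\varepsilon/4}\le K^{-\varepsilon/8}.$$
The probability of at least $\kappa j$ repeats is therefore at most
$$\binom{jD}{\kappa j}\Big(\frac{dD}r\Big)^{\kappa j}\le\Big(\frac{dD^2}r\Big)^{\kappa j}\le K^{-2j}.$$
There are at most $K^j$ choices of rows. Summing over $j$ gives $\mathbb P_1(\mathcal G^c)=O(1/K)$.

**A density bound.** Fix a pattern in $\mathcal G$ and the placement of its rows. Consider $j\le d$ planted rows, containing $b\le r$ distinct symbols. Over the random renaming, each possible value of these rows has probability
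$$\frac1{m(m-1)\cdots(m-b+1)}\le2m^{-b},$$
because $b^2\le m$. Their joint density with respect to $\mathbb P_0$ is thus at most $2m^{jD-b}\le2m^{\kappa j}$.

**The orthogonal decomposition.** The rows are independent under $\mathbb P_0$. A $d$-row statistic has a Hoeffding decomposition
$$f=\mathbb E_0f+\sum_{1\le|I|\le d}f_I,\qquad \operatorname{Var}_0f=\sum_I\mathbb E_0f_I^2.$$
Here $f_I$ depends only on the rows in $I$, and it has mean zero in each of them when the others are fixed.

An unplanted row is uniform and independent of the other rows. So $f_I$ has conditional mean zero unless $I\subseteq S^*$. That event has probability at most $(K/M)^{|I|}$ and is independent of $\mathcal G$. By the density bound,
$$|\mathbb E_1[f_I\mid\mathcal G]|\le(K/M)^{|I|}\sqrt{2m^{\kappa|I|}\,\mathbb E_0f_I^2}.$$
Now apply Cauchy–Schwarz, using $K^2m^\kappa/M=1/K$:
$$|\mathbb E_1[f\mid\mathcal G]-\mathbb E_0f|^2\le2\operatorname{Var}_0f\,\sum_{j\ge1}\Big(\frac{K^2m^\kappa}M\Big)^j=O(1/K)\operatorname{Var}_0f.$$

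To remove the conditioning, note that
$$|\mathbb E_1[f\mid\mathcal G]-\mathbb E_1f|=\frac{|\operatorname{Cov}_1(f,\mathbf 1_{\mathcal G})|}{\mathbb P_1(\mathcal G)}\le O(K^{-1/2})\sqrt{\operatorname{Var}_1f}.$$
The triangle inequality completes the proof. ∎

## D The proof of Theorem 4.6

Throughout, $C$ is sufficiently large in terms of $\alpha$. Put
$$b=\lceil16/\alpha\rceil,\qquad h=\lfloor N/(2K\Delta)\rfloor,\qquad L=\lfloor n/(2K)\rfloor.$$
The hypotheses give $h\ge C\ell/(4\pi)$ and $\ln L\ge16/\alpha$.

**The network and design.** Choose $L$ words in $[b]^h$ that pairwise agree in at most $2h/b$ positions. Two random words violate this with probability at most $e^{-h/(3b)}$. Since $L^2e^{-h/(3b)}<1$, such a family exists.

The network has $K$ disjoint components. Each has one source per word, and one cluster of $\Delta$ individuals per pair in $[h]\times[b]$. The source $x$ activates the clusters $(j,x_j)$, $j\in[h]$, with probability one. This uses at most $n/2+bN/2\le n$ nodes, and we pad with isolated nodes. The reach is at most $K(h\Delta+1)\le N$.

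The design treats each cluster, and each remaining node, independently with probability $\pi$. It satisfies Assumption 2.2.

**Random outcomes.** Put $\mu^2=\alpha\ln L/(64\pi h)$, so that $\mu\le1/4$. In each component choose one *hidden* source, independently and uniformly. Call the clusters that it activates *responsive*.

Each cluster draws an independent uniform $\zeta\in[0,1]$. Its members have $Y(0)=\mathbf 1[\zeta\le1/2]$. They have $Y(1)=\mathbf 1[\zeta\le1/2+\mu]$ if the cluster is responsive, and $Y(1)=Y(0)$ otherwise. All other outcomes are zero. No effect is negative, and seeding the hidden sources shows that
$$\mathbb E\,\mathrm{OPT}\ge\Omega:=\mu Kh\Delta.$$

Given the hidden sources and the data, a responsive individual has expected effect at most $2\mu$. A hidden source reaches $h\Delta$ responsive individuals. Any other seed reaches at most $2h\Delta/b$. If $\nu$ counts the hidden sources in $\hat S$, then
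$$\mathbb E\sigma(\hat S)\le2\mu h\Delta\,(\mathbb E\nu+2K/b)\le\Omega\,(2\,\mathbb E\nu/K+\alpha/4).\tag{11}$$

**Few hidden sources are found.** Let $P$ be the joint law of the hidden sources, the data and the output. Let $P'$ be the same law with $\mu=0$. Only treated responsive clusters distinguish them, so
$$\mathrm{KL}(P\|P')\le\pi Kh\cdot4\mu^2=\alpha K\ln L/16.$$

Under $P'$ the output is independent of the hidden sources. If it contains $k_j$ sources of component $j$, the conditional mean of $L^\nu$ is at most $\prod_j(1+k_j)\le e^K$. The variational inequality for relative entropy gives
$$\ln L\cdot\mathbb E_P\nu\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}L^\nu\le\alpha K\ln L/16+K.$$
Hence $\mathbb E_P\nu\le\alpha K/8$, and (11) yields
$$\mathbb E[\alpha\,\mathrm{OPT}-\sigma(\hat S)]\ge\alpha\Omega/2.$$

Finally,
$$\Omega=K\Delta\sqrt{\alpha h\ln L/(64\pi)}\ge c'\mathcal R$$
for some $c'>0$ depending only on $\alpha$. Some fixed choice of the potential outcomes has regret at least the average. ∎
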